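# NORM CONVERGENCE WITHOUT VISCOSITY UNDER UNBOUNDED POINTWISE CONSTRAINTS: A LATTICE CONDITION AND THE SMOOTHING THRESHOLD 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable least squares problems in $L^2$ with a bounded linear operator $T$ and an arbitrary convex pointwise constraint or penalty, such as nonnegativity or the $L^1$ norm. Suppose that the range of $T^*$ contains a positive function and that $w\mapsto|w|$ acts boundedly on it. We prove that the forward-backward method, Tseng's method, and FISTA with inertial parameter $\theta>3$ then converge in norm without a viscosity term, for standard constant or self-adaptive stepsizes. This covers every operator that smooths by $s<3/2$ Sobolev derivatives on a bounded domain. In particular, the nonnegative Landweber iteration for the Radon transform in two and three dimensions converges in norm whenever a solution exists. The number $3/2$ is sharp: for every operator of order $s>3/2$, there are sign constraints and data for which all three methods, with constant stepsizes and suitable starting points, converge only weakly. The case $s=3/2$ is left open. Finally, for the monotone non-gradient integral operator with kernel $\operatorname{sgn}(t-r)$ on the nonnegative cone, Tseng's method converges only weakly even when started at the constant function $1$.

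**Keywords.** Inertial effects; Projected Landweber method; Self-adaptive stepsize; Split feasibility problem; Strong convergence.

**2020 Mathematics Subject Classification.** 47J25, 65J20, 65K15, 90C25.

## 1. INTRODUCTION

Let $T:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The Split Feasibility Problem (SFP) of Censor and Elfving [1] asks for $x\in C$ with $Tx\in Q$. In its basic imaging instance, $C$ is the nonnegative cone of $L^2(\Omega)$, $Q=\{b\}$, and $T$ is the Radon transform. Byrne's CQ algorithm [2] is then the projected Landweber iteration

$$x_{n+1}=\max\{0,\ x_n-\lambda T^*(Tx_n-b)\},\qquad 0<\lambda<2/\|T\|^2. \tag{1.1}$$

In 1992, Eicke [3] proved that (1.1) converges weakly when a solution exists, and strongly if $I-\lambda T^*T$ is also compact. In infinite dimensions, that condition excludes every compact $T$. The survey [4] records this limitation, and Pörner and Wachsmuth [5] report a similar obstacle in constrained optimal control. For general convex problems, strong convergence is false. Counterexamples were given by Güler [6] for the proximal point method, by Hundal [7] for alternating projections, and in [8] for FISTA.

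The usual remedy is to change the method. Izuchukwu *et al.* [9] considered the generalized SFP of finding $x$ with $0\in Ax+Bx$ and $Tx\in Fix(S)$. Here $A$ is monotone and Lipschitz continuous, $B$ is maximal monotone, and $S$ is nonexpansive. For $S=I$, their method reads

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(I+\lambda_nB)^{-1}(u_n-\lambda_nAu_n),\\ x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\big(y_n-\lambda_n(Ay_n-Au_n)\big).\end{cases}\tag{1.2}$$

This is Tseng's method [10] with self-adaptive stepsizes, inertia, and a viscosity term given by a contraction $h$. To obtain strong convergence, they also restrict the inertial factor $\frac{n-1}{n+\theta-1}$ so that $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. In their applications to optimal control and the LASSO problem, $A$ is a gradient and $B$ acts pointwise. We ask when problems with this structure need such modifications.

Strong convergence of unmodified methods is known in special situations. These include gradient flows of even functions [11], alternating projections between a lattice cone and a hyperplane [12], thresholding in an orthonormal basis [13], and FISTA for affinely constrained quadratic problems [14]. See [15] for further cases and a discussion of realistic models. None of these results applies to (1.1) for the Radon transform. Since the constraint is unbounded, the iterates might concentrate into spikes as well as oscillate.

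We consider the problem

$$\min_{x\in L^2(\Omega)}\Psi(x):=f(Tx)+G(x),\qquad G(x):=\int_\Omega g(t,x(t))\,dt. \tag{1.3}$$

Here $f$ is strongly convex with Lipschitz gradient, $g(t,\cdot)$ is convex and may take the value $+\infty$, and a solution is assumed to exist. Our contributions are as follows.

- We prove strong convergence of three classical methods when the range of $T^*$ satisfies a lattice condition (Theorem 4.1). One of them uses the full inertial factor $\frac{n-1}{n+\theta-1}$ with $\theta>3$. No bound on the constraints and no source condition is needed. The lattice condition holds for all operators of smoothing order $s<3/2$.
- We show that, for every operator of order $s>3/2$, strong convergence with constant stepsizes fails for suitable sign constraints, data, and starting points (Theorem 4.2).
- We show that the viscosity term cannot be deleted from (1.2) when $A$ is merely monotone, even for an elementary integral operator on the nonnegative cone. The failure occurs for an explicit dense set of starting points (Theorem 4.3).

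Several of our tools are borrowed. The energy estimates for FISTA come from [16, 17, 18]. We compare two iterations in the spirit of the theory of almost-orbits [19]. The envelopes in Lemma 4.2 are discrete Skorokhod reflections, and Lemma 4.3 uses a monotonicity argument of Minty type. The slow rotation in Theorem 4.2 is Hundal's idea [7]. The main new step is the localized energy inequality (4.3), which rules out concentration using only lattice operations.

Section 2 collects the results that we quote, and Section 3 describes the method. The three theorems are proved in Section 4. Section 5 contains applications, and Section 6 lists what remains open.

## 2. PRELIMINARIES

We write $r^\pm=\max\{\pm r,0\}$, and $\rightharpoonup$ denotes weak convergence. The letter $K$ denotes a constant that may change from line to line. In a Hilbert space,

$$\|x'-z\|^2-\|x-z\|^2=\|x'-y\|^2-\|x-y\|^2-2\langle x-x',y-z\rangle. \tag{2.1}$$

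Let $V$ be the range of $T^*$, with the norm $\|w\|_V=\min\{\|y\|:T^*y=w\}$. By the Riesz representation theorem,

$$\|w\|_V=\sup\{\langle x,w\rangle:\|Tx\|\le1\}, \tag{2.2}$$

and $w\in V$ exactly when this supremum is finite. In particular, $|\langle x,w\rangle|\le\|Tx\|\,\|w\|_V$.

Let $\Omega_0\subset\Omega\subset\mathbb R^d$ be bounded open sets, and let $s>0$. We say that $T:L^2(\Omega)\to H_2$ has *order $s$ on $\Omega_0$* if

$$K^{-1}\|x\|_{H^{-s}(\mathbb R^d)}\le\|Tx\|\le K\|x\|_{H^{-s}(\mathbb R^d)}\qquad\forall x\in L^2(\Omega_0),$$

where functions are extended by zero.

**Lemma 2.1.** [20] *Let $\Omega$ be a complete $\sigma$-finite measure space. Let $g:\Omega\times\mathbb R\to[0,\infty]$ be jointly measurable, and convex and lower semicontinuous in its second variable. If $G\not\equiv\infty$, then $G$ is proper, convex, and lower semicontinuous on $L^2(\Omega)$. For $x,\nu\in L^2(\Omega)$, one has $\nu\in\partial G(x)$ if and only if $\nu(t)\in\partial g(t,x(t))$ a.e.*

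**Lemma 2.2.** [21] *Let $\Psi$ be proper, convex, and lower semicontinuous, and let it have a minimizer. If $\gamma_j>0$ and $\sum_j\gamma_j=\infty$, then the sequence $z_{j+1}=\operatorname{prox}_{\gamma_j\Psi}z_j$ converges weakly to a minimizer.*

**Lemma 2.3.** [22, 23] *For $0<s<3/2$, there is $K$ such that $\||w|\|_{H^s}\le K\|w\|_{H^s}$ for all real $w\in H^s(\mathbb R^d)$.*

## 3. PROPOSED METHOD

We propose to omit both the viscosity term and the restriction on the inertia. The steps that remain are classical. We work under the following assumptions.

**Assumption 3.1.**

(a) $\Omega$ and $g$ are as in Lemma 2.1, $H_1=L^2(\Omega)$, and $T:H_1\to H_2$ is bounded and linear.

(b) $f:H_2\to\mathbb R$ is strongly convex and has a Lipschitz continuous gradient.

(c) The solution set $\Gamma$ of (1.3) is nonempty.

**Assumption 3.2** (lattice condition).

(a) There is $\kappa\ge1$ such that $|w|\in V$ and $\||w|\|_V\le\kappa\|w\|_V$ for all $w\in V$.

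(b) Some $w_0\in V$ is positive a.e.

Part (a) gives $\|w^\pm\|_V\le\kappa\|w\|_V$. It also shows that the maximum and minimum of $w,w'\in V$ have norm at most $\kappa(\|w\|_V+\|w'\|_V)$.

Put $P=f\circ T$, $A=\nabla P$, and $e(x)=\Psi(x)-\min\Psi$. Let $L>0$ be a Lipschitz constant of $A$.

**Algorithm 3.3.**

**Step 0.** Choose the forward-backward variant (FB), Tseng's variant (T), or the inertial variant (I) with $\theta>3$. Choose $x_0,x_1\in H_1$ and $\lambda_1>0$. Set $n:=1$.

**Step 1.** Set $u_n=x_n$ in (FB) and (T). In (I), set $u_n=x_n+\frac{n-1}{n+\theta-1}(x_n-x_{n-1})$.

**Step 2.** Compute $y_n=\operatorname{prox}_{\lambda_nG}(u_n-\lambda_nAu_n)$.

**Step 3.** Set $x_{n+1}=y_n$ in (FB) and (I). In (T), set $x_{n+1}=y_n-\lambda_n(Ay_n-Au_n)$.

**Update.** Use one of the following two rules throughout. Then increase $n$ and return to Step 1.

*Constant rule:* $\lambda_n\equiv\lambda$, where $\lambda L<2$ in (FB), $\lambda L<1$ in (T), and $\lambda L\le1$ in (I).

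*Self-adaptive rule* (as in [9]): for a fixed $\mu\in(0,1)$, with $\mu<1/2$ in (I),

$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\dfrac{\mu\|y_n-u_n\|}{\|Ay_n-Au_n\|}\Big\},&Ay_n\ne Au_n,\\ \lambda_n,&\text{otherwise.}\end{cases}$$

**Remark 3.1.** Variant (FB) contains (1.1). Variant (T) is (1.2) with $\alpha_n=\theta_n=0$. Variant (I) is FISTA [16] with the parameters of [17].

**Lemma 3.1.** *If $T$ has order $s<3/2$ on $\Omega$, then Assumption 3.2 holds.*

*Proof.* By (2.2), $V$ consists of the restrictions to $\Omega$ of functions in $H^s(\mathbb R^d)$, and its norm is equivalent to the quotient norm. Hence (a) follows from Lemma 2.3. In (b), take $w_0=1$. $\square$

The next lemma puts the three variants in a common form. Set $t_n=\frac{n+\theta-2}{\theta-1}$ in (I) and $t_n=1$ otherwise. Then $t_n$ is nondecreasing, $t_n/n$ is nonincreasing, and $1\le t_n\le n$. Set $v_n=x_{n-1}+t_n(x_n-x_{n-1})$. Let $\hat x_n=y_n$ in (T) and $\hat x_n=x_n$ otherwise.

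**Lemma 3.2.** *Under Assumption 3.1, there are $n_0$ and $\delta_n\ge0$ such that the quantities*

$$\mathcal E_n(z)=\delta_n+\tfrac12\|v_n-z\|^2,\qquad \beta_n=\delta_n+nt_ne(\hat x_n)+\|v_n-\hat x_n\|^2$$

*satisfy $\sum_{n\ge n_0}\beta_n/n<\infty$ and*

$$\mathcal E_{n+1}(z)\le\mathcal E_n(z)+\lambda_nt_{n+1}e(z)\qquad\forall z\in\operatorname{dom}G,\ n\ge n_0. \tag{3.1}$$

*If the stepsize is constant and $x_0=x_1\in\operatorname{dom}G$, one can take $n_0=1$. In that case $\delta_1\le Ke(x_1)$ and $\sum_n\beta_n/n\le K(e(x_1)+\operatorname{dist}(x_1,\Gamma)^2)$, with $K$ independent of $x_1$.*

*Proof.* The self-adaptive stepsizes are nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Thus, under either rule, $\lambda_n\to\lambda_\infty>0$ and $\lambda_n/\lambda_{n+1}\to1$.

Put $d_n=P(y_n)-P(u_n)-\langle Au_n,y_n-u_n\rangle$. This number is bounded above both by $\frac L2\|y_n-u_n\|^2$ and by $\langle Ay_n-Au_n,y_n-u_n\rangle$. Hence, for all large $n$,

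$$\lambda_nd_n\le\mu'\|y_n-u_n\|^2,$$

where $\mu'<1$, and $\mu'\le1/2$ in (I). In (T), we may likewise assume that $\lambda_n\|Ay_n-Au_n\|\le\mu'\|y_n-u_n\|$. For constant stepsizes, these bounds hold for all $n$. Step 2 and convexity give

$$\lambda_n(e(y_n)-e(z))\le\tfrac12\|u_n-z\|^2-\tfrac12\|y_n-z\|^2+(\mu'-\tfrac12)\|y_n-u_n\|^2. \tag{3.2}$$

*Variant (FB).* Taking $z=x_n$ gives $(1-\mu')\|x_{n+1}-x_n\|^2\le\lambda_n(e(x_n)-e(x_{n+1}))$. Set $\delta_n=\lambda_1e(x_n)/(1-\mu')$. Then (3.2) yields (3.1) with the extra term $\lambda_ne(x_{n+1})$ on the left. Summing with $z\in\Gamma$ gives $\sum_ne(x_n)<\infty$.

*Variant (T).* Here $x_n-x_{n+1}\in\lambda_n\partial\Psi(y_n)$. Set $\delta_n=0$. Then (2.1) yields (3.1) with the extra terms $\lambda_ne(y_n)+\frac{1-\mu'^2}2\|x_n-y_n\|^2$ on the left. These terms are therefore summable.

*Variant (I).* Set $\delta_n=\lambda_nt_n^2e(x_n)$. Apply (3.2) at the point $(1-t_{n+1}^{-1})x_n+t_{n+1}^{-1}z$ and multiply by $t_{n+1}^2$. Since the inertial factor equals $(t_n-1)/t_{n+1}$, convexity gives

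$$\mathcal E_{n+1}(z)+\lambda_n(t_n^2-t_{n+1}^2+t_{n+1})e(x_n)\le\mathcal E_n(z)+\lambda_nt_{n+1}e(z).$$

The expression $t_n^2-t_{n+1}^2+t_{n+1}$ is at least $\frac{\theta-3}{\theta-1}t_{n+1}$. This proves (3.1) and $\sum_nt_{n+1}e(x_n)<\infty$.

Next put $F_n=\delta_n+\frac12t_n^2\|x_n-x_{n-1}\|^2$. Taking $z=x_n$ in (3.2) and multiplying by $t_{n+1}^2$ gives

$$F_{n+1}+\tfrac12t_n\|x_n-x_{n-1}\|^2\le F_n+\lambda_nt_{n+1}e(x_n).$$

Hence $\sum_nt_n\|x_n-x_{n-1}\|^2<\infty$.

In each variant, the sums just obtained control $\sum_n\beta_n/n$. The last assertion follows by starting the summations at $n=1$. $\square$

## 4. CONVERGENCE ANALYSIS

### 4.1. Strong convergence under the lattice condition

Let Assumptions 3.1 and 3.2 hold. We first study an auxiliary proximal sequence with rapidly growing parameters:

$$z_{j+1}=\operatorname{prox}_{\gamma_j\Psi}z_j,\qquad\gamma_{j+1}\ge4\kappa^2\gamma_j>0. \tag{4.1}$$

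Fix $x^*\in\Gamma$. In the next three lemmas we translate the problem so that $x^*=0$, which preserves both assumptions. Define

$$\psi(t,r)=g(t,r)-g(t,0)+(A0)(t)\,r,\qquad p_j=-\gamma_j(Az_{j+1}-A0),\qquad\nu_j=z_j+p_j-z_{j+1}.$$

By Lemma 2.1, for a.e. $t$ we have $\psi(t,\cdot)\ge0=\psi(t,0)$ and $\nu_j(t)\in\gamma_j\partial\psi(t,z_{j+1}(t))$. Note that $p_j\in V$. Given $\Lambda_0\ge0$, define the nondecreasing sequence $\Lambda_{j+1}=\kappa(\Lambda_j+\|p_j\|_V)$.

**Lemma 4.1.** *The following statements hold.*

(a) *Almost everywhere, $z_{j+1}$ lies between $0$ and $z_j+p_j$.*

(b) *Almost everywhere, $\nu_jz_{j+1}\ge0$, $\sum_j\nu_jz_{j+1}<\infty$, and $\psi(t,z_j(t))\to0$.*

(c) $\sum_j\Lambda_j\|Tz_j\|<\infty$.

*Proof.* The value $z_{j+1}(t)$ is the image of $z_j(t)+p_j(t)$ under $\operatorname{prox}_{\gamma_j\psi(t,\cdot)}$. This map is nondecreasing, is nonexpansive, and fixes $0$. This proves (a).

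We have $\nu_jz_{j+1}\ge\gamma_j\psi(\cdot,z_{j+1})\ge0$. Put $\varepsilon_j=\sqrt{\gamma_j}\|Tz_{j+1}\|$. Strong convexity of $f$ gives $c>0$ such that

$$\langle\nu_j,z_{j+1}\rangle+c\varepsilon_j^2\le\langle\nu_j-p_j,z_{j+1}\rangle\le\tfrac12\|z_j\|^2-\tfrac12\|z_{j+1}\|^2.$$

Summation proves (b) and shows that $\{\varepsilon_j\}\in\ell^2$.

Since $\nabla f$ is Lipschitz continuous, $\|p_j\|_V\le K\sqrt{\gamma_j}\,\varepsilon_j$. By (4.1),

$$\frac{\Lambda_{j+1}}{\sqrt{\gamma_j}}\le\frac12\frac{\Lambda_j}{\sqrt{\gamma_{j-1}}}+K\varepsilon_j\qquad(j\ge1).$$

Thus $\{\Lambda_{j+1}/\sqrt{\gamma_j}\}\in\ell^2$, and (c) follows from the Cauchy–Schwarz inequality. $\square$

The next lemma rules out concentration.

**Lemma 4.2.** *Suppose that $|z_0|\le w$ for some $w\in V$. For each $\varepsilon>0$, there is a nonnegative $R\in L^2(\Omega)$ such that $\limsup_j\|(|z_j|-R)^+\|\le\varepsilon$.*

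*Proof.* Take $\Lambda_0=\|w\|_V$, and define

$$a_0=b_0=w,\qquad a_{j+1}=(a_j+p_j)^+,\qquad b_{j+1}=(b_j-p_j)^+,\qquad R_j=a_j+b_j.$$

By induction, $\|a_j\|_V\le\Lambda_j$ and $\|b_j\|_V\le\Lambda_j$. Lemma 4.1(a) gives $-b_j\le z_j\le a_j$. Moreover,

$$R_{j+1}-R_j=(a_j+p_j)^-+(b_j-p_j)^-\ge0.$$

Where $(a_j+p_j)^->0$, we have $a_{j+1}=0$ and so $z_{j+1}\le0$. Where $(b_j-p_j)^->0$, we similarly have $z_{j+1}\ge0$. Consequently, $\Delta_j=(b_j-p_j)^--(a_j+p_j)^-$ satisfies

$$|z_{j+1}|(R_{j+1}-R_j)=z_{j+1}\Delta_j. \tag{4.2}$$

Fix $i$. For $j\ge i$, define pointwise on $\Omega$

$$\varphi_j(r)=\min\{r,\,2(R_j-R_i)\},\qquad U_j=\varphi_j(a_j),\qquad\Pi_j=\int_0^{z_j}\big(U_j-\varphi_j(a_j-r)\big)\,dr.$$

The integrand is nondecreasing in $r$ and vanishes at $r=0$. Its integral from $0$ to any real number is therefore nonnegative. In particular, $\Pi_j\ge0$.

For $r$ between $0$ and $z_j$, we have $0\le a_j-r\le R_j$. It follows that $\Pi_i=0$. It also follows that $\Pi_j=\frac12z_j^2$ on $\{R_j\ge2R_i\}$, because there $\varphi_j$ is the identity on $[0,R_j]$.

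We claim that

$$\Pi_{j+1}\le\Pi_j+z_{j+1}W_j,\qquad\text{where } W_j=U_{j+1}-U_j+2\Delta_j. \tag{4.3}$$

To prove this, consider the convex function

$$\Theta(\zeta)=\int_0^\zeta\big(U_j-\varphi_j(a_j+p_j-r)\big)\,dr.$$

It satisfies $\Theta(0)=0\le\Pi_j$ and

$$\Theta(z_j+p_j)=\Pi_j-\int_0^{-p_j}\big(U_j-\varphi_j(a_j-r)\big)\,dr\le\Pi_j.$$

Hence $\Theta(z_{j+1})\le\Pi_j$ by Lemma 4.1(a). For every real $r$,

$$|\varphi_{j+1}(a_{j+1}-r)-\varphi_j(a_j+p_j-r)|\le\max\{(a_j+p_j)^-,\,2(R_{j+1}-R_j)\}=2(R_{j+1}-R_j).$$

Therefore

$$\Pi_{j+1}\le\Theta(z_{j+1})+z_{j+1}(U_{j+1}-U_j)+2|z_{j+1}|(R_{j+1}-R_j).$$

Together with (4.2), this proves (4.3).

By Assumption 3.2(a), $\|W_j\|_V\le K\Lambda_{j+1}$, where $K$ depends only on $\kappa$. Integrating and summing (4.3), we get for all $j\ge i$

$$\frac12\int_{\{R_j\ge2R_i\}}z_j^2\le K\sum_{k>i}\Lambda_k\|Tz_k\|.$$

By Lemma 4.1(c), the right side tends to zero as $i\to\infty$. Outside the domain of integration, $|z_j|\le R_j<2R_i$. So $R=2R_i$ has the required property when $i$ is large. $\square$

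The next lemma rules out oscillation.

**Lemma 4.3.** *If $z_j\rightharpoonup0$, then $|z_j|\rightharpoonup0$.*

*Proof.* Recall that a bounded sequence in $L^2$ that tends to zero a.e. is weakly null. Let $E$ be the measurable set of those $t$ for which $\psi(t,\cdot)$ vanishes on an interval $[-\rho(t),\rho(t)]$ with $\rho(t)>0$.

If $t\notin E$, then $\psi(t,\cdot)$ is positive on $(0,\infty)$ or on $(-\infty,0)$. In the first case, $z_j^+(t)\to0$ by Lemma 4.1(b). In the second case, $z_j^-(t)\to0$. Since $|z_j|=2z_j^+-z_j=2z_j^-+z_j$, we obtain

$$|z_j|1_{\Omega\setminus E}\rightharpoonup0. \tag{4.4}$$

On $E$, we have $\nu_j=0$ whenever $|z_{j+1}|<\rho$. Thus $\rho|\nu_j|\le\nu_jz_{j+1}$, and $\sum_j|\nu_j|<\infty$ a.e. on $E$. Put $S_j=\sum_{k<j}p_k$. Then

$$c_j:=S_j-z_j=-z_0+\sum_{k<j}\nu_k$$

converges a.e. on $E$ to a finite function $c$.

For $\ell\in\mathbb N$, write $[u]_\ell=\max\{-\ell w_0,\min\{u,\ell w_0\}\}$. Since $\|S_j\|_V\le\Lambda_j$, we have

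$$|\langle z_j,[S_j]_\ell\rangle|\le K(\Lambda_j+\ell\|w_0\|_V)\|Tz_j\|\to0.$$

By (4.4), the part of this inner product over $\Omega\setminus E$ tends to zero. By dominated convergence, $1_E[c_j]_\ell$ converges strongly, so its inner product with $z_j$ also tends to zero. Hence

$$\int_Ez_j\big([c_j+z_j]_\ell-[c_j]_\ell\big)\to0.$$

The integrands are nonnegative. By a diagonal argument, every subsequence has a further subsequence along which they tend to zero a.e. on $E$ for all $\ell$. At such a point $t$, choose $\ell$ with $\ell w_0(t)>|c(t)|+2$. For large $j$, the integrand is then at least $|z_j(t)|\min\{|z_j(t)|,1\}$. So $z_j\to0$ a.e. on $E$ along that subsequence. This shows that $|z_j|1_E\rightharpoonup0$. $\square$

**Lemma 4.4.** *Every sequence (4.1) converges strongly to a point of $\Gamma$.*

*Proof.* Fix $x^*\in\Gamma$, and suppose first that $|z_0-x^*|\le\ell w_0$ for some $\ell$. By Lemma 2.2, $z_j\rightharpoonup\bar z\in\Gamma$. Lemma 4.3, applied with $\bar z$ as the origin, gives $|z_j-\bar z|\rightharpoonup0$. Take $R$ from Lemma 4.2, applied with $x^*$ as the origin. Then

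$$\|z_j-\bar z\|^2\le\big\langle|z_j-\bar z|,\,R+|x^*-\bar z|\big\rangle+\|z_j-\bar z\|\,\|(|z_j-x^*|-R)^+\|.$$

Thus $\limsup_j\|z_j-\bar z\|\le\varepsilon$ for every $\varepsilon>0$.

Such starting points are dense because $w_0>0$ a.e. Proximal maps are nonexpansive, so $\{z_j\}$ is a Cauchy sequence for every starting point. Its limit lies in $\Gamma$ by Lemma 2.2. $\square$

We can now prove the main theorem.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. In each variant of Algorithm 3.3, with either stepsize rule and any starting points, $\{x_n\}$ converges strongly to a point of $\Gamma$. In variant (I), one also has $\Psi(x_n)-\min\Psi=o(n^{-2})$.*

*Proof.* Let $J\ge4$ be an integer. For large $j$, let $n_j$ minimize $\beta_n$ over $J^j\le n<2J^j$. Then $\sum_j\beta_{n_j}\le2\sum_n\beta_n/n<\infty$. Put

$$\gamma_j=\sum_{n_j\le n<n_{j+1}}\lambda_nt_{n+1}.$$

The monotonicity of $t_n$ and of $t_n/n$ gives

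$$\frac{\gamma_{j+1}}{\gamma_j}\ge\frac{(J-2)\lambda_\infty}{2\lambda_1},\qquad\gamma_j\le4J^2\lambda_1n_jt_{n_j}.$$

Fix $J$ so large that $\gamma_{j+1}\ge4\kappa^2\gamma_j$.

For a large $i$, define $z_i=v_{n_i}$ and $z_{j+1}=\operatorname{prox}_{\gamma_j\Psi}z_j$ for $j\ge i$. Write $v=v_{n_j}$ and $\hat x=\hat x_{n_j}$. Since $z_j-z_{j+1}\in\gamma_j\partial\Psi(z_{j+1})$,

$$\begin{aligned}\tfrac12\|v-z_{j+1}\|^2-\tfrac12\|v-z_j\|^2&=\langle z_j-z_{j+1},v-z_{j+1}\rangle-\tfrac12\|z_j-z_{j+1}\|^2\\&\le\gamma_j\big(e(\hat x)-e(z_{j+1})\big)+\tfrac12\|v-\hat x\|^2.\end{aligned}$$

On the other hand, (3.1) gives $\mathcal E_{n_{j+1}}(z_{j+1})\le\mathcal E_{n_j}(z_{j+1})+\gamma_je(z_{j+1})$. Adding the two inequalities, we obtain

$$\mathcal E_{n_{j+1}}(z_{j+1})\le\mathcal E_{n_j}(z_j)+K\beta_{n_j}.$$

Since $\mathcal E_{n_i}(z_i)\le\beta_{n_i}$, it follows that

$$\sup_{j\ge i}\|v_{n_j}-z_j\|^2\le K\sum_{j\ge i}\beta_{n_j},$$

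with $K$ independent of $i$. The right side tends to zero as $i\to\infty$. For each $i$, the sequence $\{z_j\}$ converges strongly to a point of the closed set $\Gamma$ by Lemma 4.4. Hence $\{v_{n_j}\}$ is a Cauchy sequence, and its limit $x^*$ lies in $\Gamma$.

Now $\mathcal E_{n_j}(x^*)\to0$, and $\mathcal E_n(x^*)$ is nonincreasing by (3.1). Thus $v_n\to x^*$ and $\delta_n\to0$. Since $x_n=(1-t_n^{-1})x_{n-1}+t_n^{-1}v_n$ and $\sum_nt_n^{-1}=\infty$, we get $x_n\to x^*$. In (I), the relation $\delta_n\to0$ is the stated rate, which is known for constant stepsizes [18]. $\square$

### 4.2. Sharpness of the order 3/2

We first give a criterion under which the iterates follow a prescribed path.

**Lemma 4.5.** *Let Assumption 3.1 hold with $\Gamma=\{0\}$. Suppose that $z_k\in\operatorname{dom}G$ and $\tau_k,\eta_k>0$ satisfy*

$$\|z_k\|\to1,\qquad\tau_{k+1}/\tau_k\to\infty,\qquad\sum_k\big(\eta_k+\|z_{k+1}-z_k\|^2\big)<\infty,\qquad\tau_ke(z_k)\le\eta_k,$$

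*and*

$$\langle z_k-z_{k+1},x\rangle\le\eta_k\big(1+\|x\|+\tau_ke(x)\big)\qquad\forall x\in\operatorname{dom}G. \tag{4.5}$$

*Fix a variant of Algorithm 3.3 with the constant rule. If $k_0$ is large, the iterates started at $x_0=x_1=z_{k_0}$ do not converge strongly to $0$.*

*Proof.* Let $N_k$ be the least integer with $N_kt_{N_k}\ge\tau_k$. For large $k$ and $N_k\le n<2N_k$, we have $\tau_k\le nt_n\le16\tau_k$. These ranges of $n$ are therefore disjoint. Let $n_k$ minimize $\beta_n$ in the $k$th range.

All constants below are independent of $k_0$. By Lemma 3.2, $\sum_{k\ge k_0}\beta_{n_k}\le K$ and $\|v_n\|\le K$. Hence $\|\hat x_{n_k}\|+\tau_ke(\hat x_{n_k})\le K$, and (4.5) yields

$$\langle z_k-z_{k+1},v_{n_k}\rangle\le K\eta_k+\|z_{k+1}-z_k\|\beta_{n_k}^{1/2}.$$

Since $\sum_{n<n_k}\lambda t_{n+1}\le16\lambda\tau_k$, inequality (3.1) gives $\mathcal E_{n_{k_0}}(z_{k_0})\le K\eta_{k_0}$ and

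$$\begin{aligned}\mathcal E_{n_{k+1}}(z_{k+1})&\le\mathcal E_{n_k}(z_{k+1})+K\eta_{k+1}\\&\le\mathcal E_{n_k}(z_k)+\tfrac12\big(\|z_{k+1}\|^2-\|z_k\|^2\big)+K(\eta_k+\eta_{k+1})+\|z_{k+1}-z_k\|\beta_{n_k}^{1/2}.\end{aligned}$$

Sum these inequalities and apply the Cauchy–Schwarz inequality. For large $k_0$, we obtain $\mathcal E_{n_k}(z_k)\le1/8$ for all $k\ge k_0$. Thus $\liminf_k\|v_{n_k}\|\ge1/2$. In each variant $v_{n_k}-x_{n_k}\to0$, which completes the proof. $\square$

**Theorem 4.2.** *Let $T$ have order $s>3/2$ on an open cube $\Omega_0\subset\Omega$. There are disjoint open sets $\Omega_\pm\subset\Omega_0$ and $b\in H_2$ with the following properties. The function $\frac12\|Tx-b\|^2$ has the unique minimizer $0$ on*

$$C=\{x\in L^2(\Omega):\ x\ge0\text{ on }\Omega_+,\ \ x\le0\text{ on }\Omega_-,\ \ x=0\text{ elsewhere}\}.$$

*For each variant of Algorithm 3.3 and each stepsize allowed by the constant rule, there is a starting point in $C$ from which the iterates converge weakly but not strongly.*

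*Proof.* After rescaling, we may take $\Omega_0=(0,1)^d$. All sets and functions constructed below depend only on the first coordinate $t\in(0,1)$. We regard them as sets and functions on $\Omega_0$. The Fourier transform, and a smooth cutoff in the other coordinates, give

$$\|Tz\|\le K\|z\|_{H^{-s}(\mathbb R)},\qquad|\langle q,x\rangle|\le K\|q\|_{H^s(\mathbb R)}\|Tx\| \tag{4.6}$$

for $z\in L^2(0,1)$, $q\in H^s(\mathbb R)$, and $x\in L^2(\Omega_0)$. Fix $0<\alpha<\min\{1,s-3/2\}$, so that $H^s(\mathbb R)$ embeds in $C^{1,\alpha}(\mathbb R)$.

*Step 1: the path.* Put $\rho_i=\exp(-i^4)$ and $m_i=\rho_i^{3s}$ for $i\ge i_0$. We take $i_0$ large enough for all the estimates below. They use repeatedly that $m_i/m_{i+1}$ and $\exp(i^3)$ grow more slowly than every negative power of $\rho_i$.

Let $I_i$ be the open interval with midpoint $\rho_i$ and length $m_i^2$. The functions $\chi_i=m_i^{-1}1_{I_i}$ are orthonormal, and $\int\chi_i=m_i$.

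Enumerate the pairs $(i,l)$ with $0\le l<i^2$ lexicographically by an index $k$, and call $i$ the stage of $k$. With $\omega_i=\pi/(2i^2)$, put

$$h_k=\cos(l\omega_i)\chi_i+\sin(l\omega_i)\chi_{i+1},\qquad h_k'=-\sin(l\omega_i)\chi_i+\cos(l\omega_i)\chi_{i+1}.$$

Then $h_{k+1}=\cos(\omega_i)h_k+\sin(\omega_i)h_k'$, also at the end of a stage. Define the mass and barycenter of $h_k$ by

$$M_k=\int h_k\in[m_{i+1},2m_i],\qquad\xi_k=M_k^{-1}\int t\,h_k(t)\,dt\in(\rho_{i+1},\rho_i].$$

Define the affine function

$$q_k(t)=c_k(\xi_k-t),\qquad c_k=\frac{M_k}{m_im_{i+1}(\rho_i-\rho_{i+1})}\le\frac4{m_{i+1}\rho_i}.$$

Substitution shows that $q_k$ agrees with $h_k'$ at $\rho_i$ and at $\rho_{i+1}$. Hence

$$M_rq_k(\xi_r)=\langle q_k,h_r\rangle=\langle h_k',h_r\rangle\qquad\text{whenever }h_r\in\operatorname{span}\{\chi_i,\chi_{i+1}\}. \tag{4.7}$$

Taking $r=k+1$ gives $\xi_k-\xi_{k+1}=\sin(\omega_i)/(c_kM_{k+1})\ge6\rho_i^2$. The intervals $(\xi_k-3\rho_i^2,\xi_k+3\rho_i^2)$ are therefore disjoint and contained in $(0,1)$. Note that $\xi_k=\rho_i$ when $l=0$.

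*Step 2: the problem.* Put

$$D_k=\{t:\rho_i^2<|t-\xi_k|<2\rho_i^2\},\qquad\Omega_+=\bigcup_iI_i,\qquad\Omega_-=\bigcup_kD_k,$$

$$\tau_k=m_i^{-2}\rho_i^{-2-\alpha}\exp(il),\qquad\sigma_k=\frac{i^{-4}}{\tau_kM_k}.$$

Then $\tau_{k+1}\ge\exp(i)\tau_k$ and $\sigma_k\le m_i$.

Choose a smooth function $\zeta$ that equals $1$ on $\{1\le|t|\le2\}$ and has support in $\{1/2<|t|<3\}$. Let

$$\sigma(t)=\sum_k\sigma_k\,\zeta\big((t-\xi_k)/\rho_i^2\big).$$

The $k$th term has $H^s$ norm at most $Km_i\rho_i^{-2s}=K\rho_i^s$, so $\sigma\in H^s(\mathbb R)$. Also, $\sigma=0$ on $\Omega_+$ and $\sigma=\sigma_k$ on $D_k$.

By (4.6), there is $b\in H_2$ with $\langle b,Tx\rangle=\langle\sigma,x\rangle$ for all $x\in L^2(\Omega_0)$. For $x\in C$, we obtain

$$\tfrac12\|Tx-b\|^2-\tfrac12\|b\|^2=\tfrac12\|Tx\|^2+\sum_k\sigma_k\int_{D_k}|x|. \tag{4.8}$$

Thus $\Gamma=\{0\}$, and the right side of (4.8) is $e(x)$.

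Define

$$z_k=h_k-\frac{M_k}{|D_k|}1_{D_k}\in C.$$

Then $\|z_k-h_k\|\le2m_i/\rho_i\le i^{-4}$. The function $z_k$ is orthogonal to all affine functions, is supported in $[0,2\rho_i]$, and has $L^1$ norm at most $4m_i$. Taylor's formula in $C^{1,\alpha}$ therefore gives $\|z_k\|_{H^{-s}}\le Km_i\rho_i^{1+\alpha}$. Hence

$$\tau_ke(z_k)\le K\rho_i^\alpha\exp(i^3)+i^{-4}\le2i^{-4}. \tag{4.9}$$

*Step 3: a one-sided estimate.* We claim that

$$-\langle h_k',x\rangle\le\exp(-i/2)\big(1+\|x\|+\tau_{k+1}e(x)\big)\qquad\forall x\in C. \tag{4.10}$$

Write $-\langle h_k',x\rangle=-\langle q_k,x\rangle+\langle q_k-h_k',x\rangle$. Apply (4.6) to $q_k$ multiplied by a fixed cutoff that equals $1$ on $(0,1)$. This gives

$$|\langle q_k,x\rangle|\le Kc_k\|Tx\|\le K\frac{m_i}{m_{i+1}}\rho_i^{\alpha/2}\big(1+\tau_ke(x)\big).$$

We estimate $\langle q_k-h_k',x\rangle$ separately on four parts of $\Omega_+\cup\Omega_-$.

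(i) On $I_j$ with $j<i$, and on $D_r$ with $r>k$, we have $h_k'=0$ and $q_kx\le0$.

(ii) On $I_i\cup I_{i+1}$, we have $|q_k-h_k'|\le c_km_i^2\le\rho_i$. On $\bigcup_{j\ge i+2}I_j$, we have $h_k'=0$ and $|q_k|\le4/m_{i+1}$, and this set has measure at most $2m_{i+2}^2$. Together, these sets contribute at most $K(\rho_i+m_{i+2}/m_{i+1})\|x\|$.

(iii) Let $r\le k$ have stage $i$. On $D_r$, (4.7) gives $M_r|q_k|\le1+4m_ic_k\rho_i^2\le2$. Thus $M_r|q_k|\tau_r\le2\exp(-i)\tau_{k+1}$.

(iv) Let $r$ have stage $j<i$. On $D_r$, we have $|q_k|\le2c_k\rho_j$. Therefore

$$\frac{M_r|q_k|\tau_r}{\tau_k}\le16\exp(i^3)\frac{m_i^2}{m_{i+1}m_{i-1}}\frac{\rho_i}{\rho_{i-1}}=\exp\big(-3i^3+O(i^2)\big).$$

By (iii) and (iv), $|q_k|\le2i^4\exp(-i)\tau_{k+1}\sigma_r$ on every $D_r$ with $r\le k$. By (4.8), these sets contribute at most $2i^4\exp(-i)\tau_{k+1}e(x)$. Adding the estimates proves (4.10).

*Step 4: conclusion.* If $l\ge1$, then $z_{k+1}-z_k=\omega_ih_{k-1}'+O(i^{-4})$ in norm, and we apply (4.10) with index $k-1$. If $l=0$, then $z_{k+1}-z_k=\omega_i\chi_{i+1}+O(i^{-4})$, and $\langle\chi_{i+1},x\rangle\ge0$ on $C$.

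In both cases, (4.5) holds with $\eta_k=Ki^{-4}$, and $\|z_{k+1}-z_k\|^2\le Ki^{-4}$. These quantities are summable because stage $i$ has $i^2$ indices. In view of (4.9), Lemma 4.5 excludes strong convergence to $0$. Weak convergence to the unique solution $0$ is known for (FB), (T), and (I); see [24], [10], and [17], respectively. $\square$

### 4.3. Monotone operators that are not gradients

Variant (T) makes sense for every monotone Lipschitz continuous $A$, which is the setting of [9]. On $L^2(0,1)$, let

$$(Ax)(t)=\int_0^1\operatorname{sgn}(t-r)\,x(r)\,dr,\qquad C=\{x:x\ge0\}. \tag{4.11}$$

This operator is bounded and skew-adjoint, hence monotone. If $0\in Ax+N_C(x)$, then $x\ge0$ and the continuous function $Ax$ is nonnegative. Since $(Ax)(0)=-\int x$, the only solution is $0$.

**Theorem 4.3.** *Apply variant (T), with either stepsize rule, to the operator $A$ in (4.11), with $G$ the indicator function of $C$. Suppose that $x_1\ge c$ a.e. on $(0,\varepsilon)$ for some $c,\varepsilon>0$. Then $\{x_n\}$ converges weakly to $0$, but not strongly.*

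*Proof.* We have $x_n-x_{n+1}\in\lambda_n(A+N_C)y_n$. As in Lemma 3.2, identity (2.1) with $z=0$ shows that $\{x_n\}$ is bounded and $\sum_n\|x_n-y_n\|^2<\infty$. Hence $x_n-x_{n+1}\to0$. By maximal monotonicity, every weak cluster point is a zero of $A+N_C$, so $x_n\rightharpoonup0$. Since $y_n=(x_n-\lambda_nAx_n)^+$, we also have

$$y_n\ge0,\qquad x_{n+1}\ge x_n-\lambda_nAy_n,\qquad\sum_n\|x_{n+1}-y_n\|^2<\infty. \tag{4.12}$$

For $\tau\ge2$ and $0<t<\pi^2/(8\tau)$, define

$$z_\tau(t)=\frac{\sin\sqrt{8\tau t}}{\sqrt t},\qquad\dot z_\tau(t)=\partial_\tau z_\tau(t)=\sqrt{2/\tau}\,\cos\sqrt{8\tau t}.$$

Set both functions equal to zero elsewhere. Then $z_\tau\ge0$, the norm $\|z_\tau\|$ does not depend on $\tau$, and $\int z_\tau=\sqrt{2/\tau}$. Direct integration gives $Az_\tau=-\dot z_\tau$ on the support of $z_\tau$, and $Az_\tau=\sqrt{2/\tau}$ outside it. Thus $Az_\tau\ge-\dot z_\tau$. By (4.12) and skew-adjointness,

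$$\langle x_{n+1}-x_n,z_\tau\rangle\ge\lambda_n\langle y_n,Az_\tau\rangle\ge-\lambda_n\langle y_n,\dot z_\tau\rangle. \tag{4.13}$$

Next, $\|\dot z_\tau\|\le K/\tau$, and

$$\|\dot z_{\tau'}-\dot z_\tau\|\le K\tau^{-3/2}\qquad\text{for }\tau\le\tau'\le\tau+\lambda_1.$$

Indeed, the difference is $O(\tau^{-3/2})$ on the common support. It is $O(\tau^{-1/2})$ on the remaining interval, whose length is $O(\tau^{-2})$.

Put $\tau_n=\tau+\sum_{k<n}\lambda_k$. For each $t$, the function $\tau\mapsto z_\tau(t)$ is continuous and piecewise $C^1$. Hence $\|z_{\tau_{n+1}}-z_{\tau_n}-\lambda_n\dot z_{\tau_n}\|\le K\tau_n^{-3/2}$. Since $\lambda_n\ge\lambda_\infty>0$, inequality (4.13) gives

$$\langle x_{n+1},z_{\tau_{n+1}}\rangle-\langle x_n,z_{\tau_n}\rangle\ge-\frac{K\|x_{n+1}\|}{(\tau+n)^{3/2}}-\frac{K\|x_{n+1}-y_n\|}{\tau+n}.$$

Suppose that $\|x_n\|\to0$. Summing over $n$, we obtain for large $\tau$

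$$c\sqrt{2/\tau}\le\langle x_1,z_\tau\rangle\le K\sum_n\frac{\|x_{n+1}\|}{(\tau+n)^{3/2}}+K\sum_n\frac{\|x_{n+1}-y_n\|}{\tau+n}.$$

For fixed $N$, the terms with $n\le N$ contribute $O(\tau^{-1})$. The remaining terms contribute at most

$$K\tau^{-1/2}\Big(\sup_{n>N}\|x_n\|+\Big(\sum_{n>N}\|x_{n+1}-y_n\|^2\Big)^{1/2}\Big).$$

Multiply by $\sqrt\tau$, let $\tau\to\infty$, and then let $N\to\infty$. This gives $c\le0$, a contradiction. $\square$

**Remark 4.1.** The proof of non-convergence uses only (4.12) and positive upper and lower bounds on the stepsizes. It therefore applies to the proximal point method $x_{n+1}=(I+\lambda(A+N_C))^{-1}x_n$, with $y_n=x_{n+1}$. The starting points in Theorem 4.3 are dense, and the resolvent is nonexpansive. So the proximal point method for (4.11) fails to converge strongly on an open dense set of starting points.

## 5. APPLICATIONS

In this section, $f=\frac12\|\cdot-b\|^2$. The convergence statements assume that a solution exists.

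**5.1. Optimal control problem.** Consider

$$\min_u\ \frac12\int_0^1|\xi(t)-\xi_d(t)|^2dt+\sum_{i=1}^m\int_0^1g_i(t,u_i(t))\,dt,\qquad\dot\xi=\mathbb A(t)\xi+\mathbb B(t)u,\quad\xi(0)=\xi_0.$$

Let $\xi_d$ be square integrable, and let each $g_i$ be as in Lemma 2.1. Let $\mathbb A$ be bounded and measurable, and let $\mathbb B$ be Lipschitz continuous with full column rank on $[0,1]$. Take $\Omega=(0,1)\times\{1,\dots,m\}$, and let $T$ map $u$ to the state with zero initial value.

Then $T^*y=\mathbb B^{\mathsf T}p$, where $-\dot p=\mathbb A^{\mathsf T}p+y$ and $p(1)=0$. Every $p\in H^1$ with $p(1)=0$ arises in this way, and $\mathbb B^{\mathsf T}$ has a Lipschitz right inverse. Hence, with equivalent norms,

$$V=\{w\in H^1(0,1;\mathbb R^m):w(1)=0\}.$$

Assumption 3.2 holds with $w_0(t,i)=1-t$, so the controls converge in $L^2$. The constraints may be one-sided, and no bang-bang structure is required.

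In particular, this applies to $\ddot y=u$ when both position and velocity are tracked. If only the position is tracked, then $V=\{w\in H^2(0,1):w(1)=w'(1)=0\}$. The operator then has order $2$ on $(0,1/2)$, and Theorem 4.2 applies instead. Theorem 4.2 also applies to distributed control of the Dirichlet problem for the Poisson equation on a smooth bounded domain, with $L^2$ tracking, since there $V=H^2\cap H_0^1$.

**5.2. Linear inverse problem.** Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$. With complete data measured in $L^2$, the Radon transform has order $(d-1)/2$ on $\Omega$, and the X-ray transform has order $1/2$ [25, Theorem II.5.1].

By Lemma 3.1 and Theorem 4.1, iteration (1.1) converges in norm for the Radon transform when $d=2,3$, and for the X-ray transform in every dimension. This holds for every starting point and every $\lambda\in(0,2/\|T\|^2)$. The data may be inconsistent, provided that a nonnegative least squares solution exists in $L^2$. Variants (T) and (I) also converge in norm, under their respective stepsize conditions.

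**5.3. LASSO problem.** Take $g(t,r)=a(t)|r|$ with $a\ge0$ measurable. Step 2 of Algorithm 3.3 is then pointwise soft thresholding. Theorem 4.1 gives norm convergence of ISTA, and of FISTA with $\theta>3$, for

$$\min_{x\in L^2(\Omega)}\ \frac12\|Tx-b\|^2+\int_\Omega a(t)|x(t)|\,dt$$

whenever $T$ has order $s<3/2$ on $\Omega$. For these operators, this is a counterpart on nonatomic spaces of the theorem in [13], which concerns coefficient sequences.

## 6. CONCLUSION

For solvable problems of the form (1.3), a lattice condition on the range of $T^*$ makes the viscosity term unnecessary for every convex pointwise constraint or penalty. On the Sobolev scale, this conclusion holds for all operators of order below $3/2$ and fails for all operators of order above $3/2$. For monotone operators that are not gradients, strong convergence already fails for the elementary problem (4.11).

Three questions remain open here. We do not decide the order $s=3/2$, and we do not treat the critical inertial parameter $\theta=3$. Also, Theorem 4.2 uses constraints of both signs. For the single constraint $x\ge0$, we prove convergence when $s<3/2$ but do not determine the largest admissible order.
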